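# THE TOTAL CURVATURE OF THE CENTRAL PATH UNDER ARBITRARY CHANGES OF THE RIGHT-HAND SIDE AND THE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how far the analytic central path of a linear program can be bent by changing the right-hand side and the objective. Let the constraint matrix have $n$ columns, full row rank and Dikin–Stewart–Todd condition number $\bar\chi$. We show that under the Slater condition the Euclidean total curvature of the primal central path is $O(n^2\log^2(n\bar\chi))$, whatever the right-hand side and the objective. The same bound holds for the curve traced by the analytic center of the optimal face when the right-hand side moves along a line, on any interval where the optimal partition is constant. For an integer matrix these bounds are polynomial in its encoding length. We also construct polytopes with $n$ inequalities and a totally unimodular matrix whose central paths have total curvature $\Omega(n^{3/2})$. Thus the continuous Hirsch conjecture fails for totally unimodular matrices, but only by a polynomial factor.

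**Key words:** Parametric linear programming, analytic central path, total curvature, condition number.

**AMS subject classification:** 90C05, 90C31, 90C51.

## 1 Introduction

In sensitivity analysis the constraint matrix of a linear program is usually fixed, while the *rim data*, namely the right-hand side $b$ and the objective $c$, are allowed to vary. Holder, Sturm and Zhang [13] studied how the central path responds. A change of $b$ shifts the path at a rate bounded by a condition number of the matrix. An arbitrarily small change of $c$, however, can create a sharp turn, after which the path follows a central path of the old optimal face. They also showed that the analytic center of the optimal face, the *central optimal solution*, moves along a smooth curve between breakpoints. Holder [12] later studied convergence under simultaneous perturbations.

These results describe one turn at a time, and they lead to two global questions:

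- How much turning can the rim data force on the central path of a given matrix?
- How much can the central optimal solution turn between two breakpoints?

The usual measure of turning is the *total curvature*, the length of the curve described by the unit tangent. Dedieu, Malajovich and Shub [7] bounded its average over the bounded regions of a hyperplane arrangement. De Loera, Sturmfels and Vinzant [8] gave worst-case bounds through the degree of the central curve, which can be exponential. Deza, Terlaky and Zinchenko [9] conjectured that the central path of a polytope with $n$ inequalities has total curvature $O(n)$. Allamigeon, Benchimol, Gaubert and Joswig [1] disproved this *continuous Hirsch conjecture* with examples of total curvature $2^{\Omega(n)}$, whose matrices have very large entries.

A second line of work concerns scale-invariant measures. Vavasis and Ye [17] divided the path into $O(n^2)$ curved parts joined by nearly straight ones. Monteiro and Tsuchiya [14] bounded the curvature integral of Sonnevend, Stoer and Zhao in terms of $n$ and $\log\bar\chi$. Sharper counts of iterations and of path segments appear in [2, 5, 6]. These results control relative changes of the coordinates. They do not control the Euclidean tangent, whose direction may be decided by coordinates with very small relative change. We know of no earlier bound on the Euclidean total curvature that is polynomial in $n$ and the encoding length of the matrix.

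In this paper we answer both questions with the bound $O(n^2\log^2(n\bar\chi))$, assuming full row rank and the Slater condition. For an integer matrix with subdeterminants at most $D$ in absolute value, the bound is $O(n^2\log^2(nD))$. Exponential total curvature therefore requires a matrix of exponential encoding length, and no choice of rim data can substitute for this. We also show that the linear bound of [9] fails even when $D=1$.

The paper is arranged as follows. Section 2 introduces the two curves and the projections that govern them. Section 3 locates the parameter values at which they can bend. Section 4 proves the upper bounds, by continuing the curves to complex parameters and counting zeros. Section 5 contains the totally unimodular example, and Section 6 concludes.

## 2 Analytic central path and weighted projections

Consider the pair

$$(LP)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (LD)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

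where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. The Slater condition asks for feasible solutions with $x>0$ and $s>0$. Under this condition the central path $(x(\mu),y(\mu),s(\mu))$, $\mu>0$, is defined by feasibility and $x_ks_k=\mu$ for all $k$.

Products and quotients of vectors are taken componentwise. We write $\mathbf 1$ for the all-one vector, $\mathbf 1_M$ for the indicator vector of a set $M$, $X=\operatorname{diag}(x)$, and $\rho(a,a')=\min\{a/a',a'/a\}$. Norms are Euclidean unless marked otherwise.

If $d(t)\neq0$ is a positive multiple of the velocity of a curve, the total curvature is the length of $t\mapsto d(t)/\|d(t)\|$. A constant curve has total curvature zero.

### 2.1 Weighted projections

Let $W=\ker A$ and
$$\bar\chi=\max\{\|A_J^{-1}A\|: A_J\text{ is a basis matrix}\}.$$
This is the condition number of Dikin [10], Stewart [15] and Todd [16]. It depends only on $W$, and it is unchanged when $W$ is replaced by $W^\perp$; see [5, Proposition 2.1]. For $x>0$ put
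$$\Pi_x=I-X^2A^T(AX^2A^T)^{-1}A,\qquad P_x=X^{-1}\Pi_xX,\qquad Q_x=I-P_x .$$
Then $\Pi_x$ projects onto $W$ along $X^2W^\perp$, and $P_x$ is the orthogonal projection onto $X^{-1}W$. We use the classical identity (see [3])
$$I-\Pi_x=\frac{\sum_J w_JE_J}{\sum_Jw_J},\qquad w_J=\det(A_J)^2\prod_{j\in J}x_j^2 . \tag{2.1}$$
Here $J$ runs over the bases, the rows $J$ of $E_J$ form $A_J^{-1}A$, and its other rows vanish. The denominator equals $\det(AX^2A^T)$.

A nontrivial projection and its complement have the same norm, so $\|\Pi_x\|=\|I-\Pi_x\|\le\bar\chi$. Since $P_x$ and $Q_x$ are symmetric, it follows that
$$|(P_x)_{kl}|,\ |(Q_x)_{kl}|\le\bar\chi\,\rho(x_k,x_l)\quad\text{for all }k,l. \tag{2.2}$$

We also need complex weights. Bobrovnikova and Vavasis [4] bounded such projections for weights in a sector. The estimate below depends instead on how the arguments of the weights vary.

**Lemma 2.1** *Let $\xi_k=|\xi_k|e^{i\varphi_k}\neq0$ with $|\varphi_k|\le\pi/8$, and let $P'=P_{|\xi|}$. Then $\Pi_\xi$ is defined and*
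$$\|I-\Pi_\xi\|\le\bar\chi\exp\Big(4\sum_{k,l}(P'_{kl})^2(\varphi_k-\varphi_l)^2\Big).$$

**Proof.** Let the columns of $Y$ be an orthonormal basis of the kernel of $P'$. Put $U=\operatorname{diag}(e^{2i\varphi_k})$, $G=Y^TUY$ and $H=P'UY$. Since $\operatorname{Re}G\succeq I/\sqrt2$, all singular values of $G$ are at least $1/\sqrt2$.

For the weights $\xi$ we have $\sum w_J=\det G\cdot\sum|w_J|\ne0$. The rational identity (2.1) therefore holds, and it gives $\|I-\Pi_\xi\|\le\bar\chi/|\det G|$.

Now $G^*G=I-H^*H$, so the eigenvalues of $H^*H$ lie in $[0,1/2]$. Hence $|\det G|\ge\exp(-\|H\|_F^2)$. Finally $H=(P'U-UP')Y$, so that $\|H\|_F^2\le4\sum_{k,l}(P'_{kl})^2(\varphi_k-\varphi_l)^2$. **Q.E.D.**

### 2.2 The two curves

We treat the two questions together. In each case we define a positive vector $x(t)$, $t\in\mathbb R$, two auxiliary vectors $u(t)$ and $v(t)$, and a tangent vector $d(t)$. A dot denotes differentiation in $t$. We write $\Pi,P,Q$ for the projections at $x(t)$.

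**Case C (central path).** Assume the Slater condition, and let $x(t),s(t)$ be the central solutions for $\mu=e^t$. Fix an optimal pair $(x^0,s^0)$. Put
$$u=x^0/x,\qquad v=s^0/s,\qquad d=\dot x .$$

**Case R (change of the right-hand side).** Assume that $(LD)$ has a solution with $s>0$, so that the primal optimal faces are bounded. Suppose that for $\theta_0<\theta<\theta_1$ the problem with right-hand side $b+\theta\,\delta b$ is feasible and has the same optimal partition $(B,N)$. Its central optimal solution $x^*(\theta)$ vanishes on $N$. On $B$ it is the analytic center of $\{x_B\ge0:A_Bx_B=b+\theta\,\delta b\}$.

Replace $A$ by $A_B$ and delete dependent rows. This increases neither $n$ nor $\bar\chi$. If the kernel becomes trivial the curve is straight, so we exclude that case. Splitting and reversing the interval if necessary, we take $\theta_0$ finite.

Let $b^0=b+\theta_0\delta b$. Let $b^1=b+\theta_1\delta b$, or $b^1=\delta b$ if $\theta_1=\infty$. The cone spanned by the columns is closed, so $b^0=Ax^0$ and $b^1=Ax^1$ for some $x^0,x^1\ge0$. Let $x(t)$ be the analytic center for the right-hand side $b^0+e^tb^1$. It is a positive multiple of $x^*(\theta)$, where $\theta$ increases from $\theta_0$ to $\theta_1$ with $t$. Put
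$$u=x^0/x,\qquad v=e^tx^1/x,\qquad d=(I-\Pi)\delta,\quad\text{where }A\delta=\delta b .$$
Differentiating the centering conditions, as in [13, Section 3.1], shows that $d=dx^*/d\theta$. The centering condition itself reads $P\mathbf 1=0$.

In both cases let $p=\dot x/x$ and $q=\mathbf 1-p$.

**Proposition 2.1** *The following statements hold.*

(i) *$u,v\ge0$, $\mathbf 1^T(u+v)=n$ and $q=Qu$. In Case C, $p=Pv$ and $p^Tq=0$. In Case R, $p=Qv$.*

(ii) *If $t'\le t$, then $x(t')\le2n\,x(t)$ and $e^{-t}x(t)\le2n\,e^{-t'}x(t')$.*

(iii) *For all $t,t'$,*
$$d(t')=\begin{cases}e^{t-t'}\,\Pi_{x(t')}X(t')^2X(t)^{-2}d(t)&\text{in Case C},\\ (I-\Pi_{x(t')})\,d(t)&\text{in Case R}.\end{cases} \tag{2.3}$$

**Proof.** In Case C we have $q=\dot s/s$, so $p=P\mathbf 1$ and $q=Q\mathbf 1$. Moreover $\mathbf 1-u\in X^{-1}W$ and $\mathbf 1-v\in XW^\perp$. These two vectors are orthogonal and $u^Tv=0$, which gives (i). The relation $(x(t')-x(t))^T(s(t')-s(t))=0$ gives
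$$\mathbf 1^T\big(x(t')/x(t)+s(t')/s(t)\big)=n+ne^{t'-t},$$
and (ii) follows (compare [17]). For (iii), note that $d\in W$ and $e^tX^{-2}d=s-\dot s\in c+W^\perp$ for every $t$.

In Case R we have $\dot x=(I-\Pi)e^tx^1$, $\mathbf 1-u-v\in X^{-1}W$ and $P\mathbf 1=0$. This gives (i). Every feasible point is componentwise at most $n$ times the analytic center. Apply this to $x(t')+(e^t-e^{t'})x^1$ at time $t$, and to $e^{t'-t}x(t)+(1-e^{t'-t})x^0$ at time $t'$. This gives (ii). Statement (iii) holds because $\delta-d(t)\in W$. **Q.E.D.**

By (2.3), $d$ vanishes either everywhere or nowhere.

## 3 Where the path can bend

From now on fix a number $\gamma\ge1$, and put
$$K=2n\bar\chi\gamma,\qquad L=\ln K .$$
Define the *fixed levels* $\mathcal F=\{\ln x^0_j:x_j^0>0\}$. Define the *moving levels* by $\mathcal M=\{-\ln s_j^0:s^0_j>0\}$ in Case C and by $\mathcal M=\{\ln x^1_j:x^1_j>0\}$ in Case R. Let
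$$\alpha_k(t)=\operatorname{dist}(\ln x_k(t),\mathcal F),\qquad \beta_k(t)=\operatorname{dist}(\ln x_k(t)-t,\mathcal M).$$
The distance to an empty set is $\infty$. The *bend times* are the elements of $\mathcal T=\mathcal F-\mathcal M$, and $\Delta(t)=\operatorname{dist}(t,\mathcal T)$. Clearly $\Delta\le\alpha_k+\beta_k$ for every $k$.

**Lemma 3.1** *For all $k$ and $t$,*
$$|q_k|\le n^3\bar\chi\,e^{-\alpha_k},\qquad |p_k|\le n^3\bar\chi\,e^{-\beta_k},\qquad\min\{\alpha_k,\beta_k\}\le3L .$$

**Proof.** If $x_l^0>0$, then $u_l\le n$ implies $u_l\le n^2\rho(x_l,x^0_l)$. By $q=Qu$ and (2.2),
$$|q_k|\le n^2\bar\chi\sum_{l:\,x^0_l>0}\rho(x_k,x_l)\,\rho(x_l,x_l^0)\le n^3\bar\chi\,e^{-\alpha_k}.$$
A nonzero $v_l$ is at most $n$, and it is the ratio, in one order or the other, of $x_l$ and $e^{t+a}$ for some $a\in\mathcal M$. The same computation therefore bounds $p_k$. The last claim follows from $p_k+q_k=1$. **Q.E.D.**

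In particular $|p_kq_k|\le n^6\bar\chi^2e^{-\Delta}$. So unless $\mu$ is comparable to some product $x_i^0s_j^0$, every coordinate of the central path is nearly constant or nearly proportional to $\mu$. The turn at $\mu\approx\theta_c$ found in [13, Theorem 4.1] belongs to an entry of $s^0$ of the order of the objective perturbation $\theta_c$.

At each time $t$ we partition the indices into
$$F=\{k:\beta_k>10L\},\qquad M=\{k:\alpha_k>10L\},\qquad \mathcal I=\text{the rest}.$$
Put $\nu=|\mathcal I|$ and $\hat p=p-\mathbf 1_M$. By Lemma 3.1 the sets $F$ and $M$ are disjoint, and
$$|\hat p_k|\le K^{-7}\quad(k\notin\mathcal I),\qquad \rho(x_k,x_l)\le K^{-7}\quad(k\in F,\ l\in M). \tag{3.1}$$
The second bound holds because $|\ln x_k-\ln x_l|\ge\alpha_l-\alpha_k$.

The next lemma says that each index spends little time in $\mathcal I$. Related counts for single coordinates occur in the theory of straight line complexity [2, 6].

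**Lemma 3.2** *For each $k$, the set $\{t:k\in\mathcal I(t)\}$ is covered by $2n$ intervals of length $48L$.*

**Proof.** Put $U(t)=\sup_{t'\le t}\ln x_k(t')$ and $V(t)=\sup_{t'\le t}(t'-\ln x_k(t'))$. These functions are nondecreasing. By Proposition 2.1(ii), they are within $L$ of $\ln x_k(t)$ and $t-\ln x_k(t)$, respectively.

Let $a(t)$ be the least element of $\mathcal F$ that is at least $U(t)-11L$. Let $a'(t)$ be the least element of $-\mathcal M$ that is at least $V(t)-11L$. If $k\in\mathcal I(t)$, both exist and lie within $11L$ of $U(t)$ and $V(t)$. Hence $|t-a(t)-a'(t)|\le24L$. Both $a$ and $a'$ are nondecreasing, so the pair $(a,a')$ takes at most $|\mathcal F|+|\mathcal M|\le2n$ values. **Q.E.D.**

**Lemma 3.3** *We have $\|\hat p\|\le h$, where $h=\sqrt{\nu+1}$ in Case C and $h=6(\nu+1)$ in Case R.*

**Proof.** Sum the inequality $p_k^2\le1-2p_kq_k$ over $\mathcal I$ and use (3.1) for the other indices. This gives
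$$\|\hat p\|^2\le\nu+1-2p^Tq, \tag{3.2}$$
which settles Case C.

In Case R let $\mathcal I_0=\{k:\alpha_k,\beta_k\le7L\}\subseteq\mathcal I$ and $z=u+v$. We claim that
$$\sum_{k\in\mathcal I_0}z_k\le2\nu+2. \tag{3.3}$$
Write $X(z-\mathbf 1)\in W$ as a sum of at most $n$ vectors of $W$ that have minimal support and conform to it in sign. The ratio of two nonzero entries of such a vector is, up to sign, an entry of some $A_J^{-1}A$. It is therefore at most $\bar\chi$ in absolute value. Keep the vectors $g$ with $g_k\ge x_k/n^2$ for some $k\in\mathcal I_0$, and let $G$ be their sum. Since $P\mathbf 1=0$, we have $\sum_lG_l/x_l=0$. Each term of this sum is at least $-1$.

Suppose that $g$ was kept because of $k$, and that $g_l<0$ for some $l\notin\mathcal I$. Then $x_l\ge|g_l|\ge x_k/(n^2\bar\chi)$. Also $|\ln x_l-\ln x_k|>3L$, so in fact $x_l>K^3x_k$. Since $|g_l|\le\bar\chi g_k\le n\bar\chi x_k$, all such terms $|g_l|/x_l$ together amount to at most $n^3\bar\chi K^{-3}\le1$.

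The positive terms $G_l/x_l$ therefore sum to at most $\nu+1$. For $k\in\mathcal I_0$ with $z_k>1$ we have $G_k/x_k\ge z_k-1-1/n$. This proves (3.3).

Now $p=Qp$ and $q=Qu$ give $p^Tq=p^Tu$. If $k\notin\mathcal I_0$, then either $|p_k|\le K^{-4}$ and $u_k\le n$, or $|p_k|\le2$ and $u_k\le n^2K^{-7}$. Hence $-p^Tq\le1+(2\nu+2)\|\hat p\|$. With (3.2) this gives $\|\hat p\|\le4\nu+4+\sqrt{\nu+3}\le6(\nu+1)$. **Q.E.D.**

## 4 Total curvature under perturbation: Upper bounds

We bound the turning of the tangent in two ways, according to whether $t$ is close to a bend time.

### 4.1 Near the bend times

The first lemma combines the formulas of Crofton and Jensen. Crofton's formula was also used for central paths in [7].

**Lemma 4.1** *Let $d$ be a holomorphic vector function on $|z|<r$ that is real and nonzero for real $z$. Suppose that $\|d(z)\|\le H\|d(0)\|$ throughout the disc. Then $d/\|d\|$ has length at most $8(1+\ln H)$ on $[-r/2,r/2]$.*

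**Proof.** Let $g$ be a standard Gaussian vector. By Crofton's formula (see [11]), the length is $\pi$ times the expected number of zeros of $g^Td$ in the interval. By Jensen's formula, the number of zeros is at most
$$\frac1{\ln(3/2)}\Big(\operatorname*{mean}_{|z|=3r/4}\ln|g^Td(z)|-\ln|g^Td(0)|\Big).$$
Concavity of the logarithm gives $\mathbb E\ln|g^Td(z)|\le\ln\|d(z)\|$. Also $\mathbb E\ln|g^Td(0)|\ge\ln\|d(0)\|-1$. Since $\pi/\ln(3/2)<8$, the result follows. **Q.E.D.**

**Lemma 4.2** *Fix $t$ and let $r=1/(200h(t))$. Then $z\mapsto d(t+z)$ extends holomorphically to $|z|<r$, and there $\|d(t+z)\|\le100\bar\chi\|d(t)\|$.*

**Proof.** All unmarked quantities are evaluated at $t$. Put $\lambda=e^z-1$, so that $|\lambda|h\le1/100$. We have $\|p\|_\infty,\|q\|_\infty\le2h$ and $\|pq\|\le\|\hat p\|+\|\hat p\|^2\le2h^2$. We first continue the curve by a fixed point argument on the complex ball $\|w\|\le1/20$.

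In Case C set $x(t+z)=x(\mathbf 1+\lambda p+Pw)$ and $s(t+z)=s(\mathbf 1+\lambda q+Qw)$. The linear constraints hold, and the centering equations become
$$w=-(\lambda p+Pw)(\lambda q+Qw).$$
The right side has norm at most $2\cdot10^{-4}+\|w\|/25+\|w\|^2<1/20$. Its Lipschitz constant on the ball is below $1/5$.

In Case R set $x(t+z)=x(\mathbf 1+\lambda p+w)$ with $w=Pw$. Let $\psi(\zeta)=\zeta^2/(1+\zeta)$, applied componentwise. Since $P\mathbf 1=Pp=0$, the centering equations become
$$w=P\psi(\lambda p+w).$$
For $|\zeta|\le1/10$ we have $|\psi'(\zeta)|\le1/4$. Moreover $P\psi(\lambda\mathbf 1_M)=-\psi(\lambda)P\hat p$. So the right side has norm at most $|\psi(\lambda)|h+(|\lambda|h+\|w\|)/4<1/20$, and its Lipschitz constant is at most $1/4$.

In both cases the fixed point is holomorphic in $z$. For real $z$ it is real and gives positive vectors, so it reproduces the original curve. Thus
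$$\xi:=x(t+z)=x\,(\mathbf 1+\lambda\mathbf 1_M+\omega),\qquad\|\omega\|\le1/10 .$$
In particular $|\xi_k/x_k-1|\le1/5$. The vector of arguments of $\xi$ is $\varphi=(\operatorname{Im}z)\mathbf 1_M+\varphi'$, where $\|\varphi'\|\le1/5$.

We apply Lemma 2.1. Each row of $P'=P_{|\xi|}$ has norm at most one. By (2.2) and (3.1), the squares of its entries between $F$ and $M$ sum to at most one. Hence
$$\sum_{k,l}(P'_{kl})^2(\varphi_k-\varphi_l)^2\le2r^2(2\nu+1)+8\|\varphi'\|^2\le1 .$$
It follows that $\Pi_\xi$ is holomorphic, and that $\Pi_\xi$ and $I-\Pi_\xi$ have norm at most $56\bar\chi$. Formula (2.3) with $t'=t+z$ now supplies both the extension and the bound. **Q.E.D.**

### 4.2 Far from the bend times

The intervals between bend times can be arbitrarily long. On them we use a differential equation.

**Lemma 4.3** *Suppose that $\Delta(t)>20L$, and put $\eta=K^{10}e^{-\Delta}$. Then $\gamma\|\ddot d-d\|\le\eta\|d\|$ in Case C, and $\gamma\|\dot d\|\le\eta\|d\|$ in Case R.*

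**Proof.** Write $D_a=\operatorname{diag}(a)$ for a vector $a$, and let $\varepsilon=K^6e^{-\Delta}\le K^{-14}$. Since $\alpha_k+\beta_k\ge\Delta$, the set $\mathcal I$ is empty. Lemma 3.1 gives $\|\hat p\|_\infty\le\varepsilon$, and also $\rho(x_k,x_l)\le\varepsilon$ for $k\in F$ and $l\in M$.

Let $R=Q_{x^2}$. This is the orthogonal projection onto $X^2W^\perp$, so $\Pi R=0$ and $R(I-\Pi)=I-\Pi$. By (2.2), the commutator $[D_{\mathbf 1_M},R]$ has norm at most $n\bar\chi\varepsilon^2\le\varepsilon$. Differentiating the definition of $\Pi$ gives
$$\dot\Pi=-2\Pi D_p(I-\Pi)=-2\Pi\big(D_{\hat p}+[D_{\mathbf 1_M},R]\big)(I-\Pi).$$
Hence $\|\dot\Pi\|\le4\bar\chi^2\varepsilon$. In Case R, (2.3) gives $\dot d=-\dot\Pi d$, and the claim follows.

In Case C, (2.3) gives $\dot d=\Pi D_{p-q}d$. Since $d=Xp$, this implies $\dot p=(I-2P)(pq)$, so that $\|\dot p\|=\|pq\|\le2\sqrt n\,\varepsilon$. Differentiate once more, using $\Pi D_{p-q}(I-\Pi)=-\dot\Pi$ and $(p-q)^2=\mathbf 1-4pq$. We obtain
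$$\ddot d-d=2\dot\Pi D_{p-q}d+\Pi(2D_{\dot p}-4D_{pq})d .$$
The right side has norm at most $28n\bar\chi^2\varepsilon\|d\|$, and $28n\bar\chi^2\gamma\le K^4$. **Q.E.D.**

**Lemma 4.4** *Let $d$ be a nonvanishing $C^2$ vector function on an interval, with $\|\ddot d-d\|\le\eta(t)\|d\|$. Then $d/\|d\|$ has length at most $\pi+9\int\eta\,dt$.*

**Proof.** Let $\lambda=d^T\dot d/\|d\|^2$, and let $\kappa=\|d\wedge\dot d\|/\|d\|^2$ be the speed of $d/\|d\|$. Almost everywhere,
$$|\dot\lambda-(1-\lambda^2+\kappa^2)|\le\eta,\qquad|\dot\kappa+2\lambda\kappa|\le\eta .$$
Thus $\zeta=\lambda+i\kappa$ satisfies $|\dot\zeta-(1-\zeta^2)|\le\sqrt2\,\eta$. On the closed upper half-plane define
$$\Phi=\vartheta\arg(\zeta+1)+(1-\vartheta)\arg(\zeta-1),\qquad\vartheta=\frac{|\zeta+1|^2}{|\zeta+1|^2+|\zeta-1|^2}.$$
This function takes values in $[0,\pi]$. It is $C^1$, because each coefficient vanishes to second order at the singularity of its argument. The quantities $|\nabla\vartheta|$, $\vartheta/|\zeta+1|$ and $(1-\vartheta)/|\zeta-1|$ are at most one, so $|\nabla\Phi|\le2+\pi$.

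Along the vector field $1-\zeta^2$, both arguments have derivative $-\kappa$, and $\vartheta$ is nondecreasing. Also $\arg(\zeta+1)\le\arg(\zeta-1)$. Therefore $\dot\Phi\le-\kappa+9\eta$ along the given curve. Integration completes the proof. **Q.E.D.**

### 4.3 The main results

In the next two theorems $\Gamma$ is any matrix of suitable size with independent columns, $\gamma$ is its condition number, and $C$ is an absolute constant. The usual Euclidean metric corresponds to $\Gamma=I$ and $\gamma=1$.

**Theorem 4.1** *Let $A$ have rank $m$, $1\le m<n$. For all $b$ and $c$ satisfying the Slater condition, each of the curves $\Gamma x(\mu)$, $\Gamma s(\mu)$ and $\Gamma(x(\mu),s(\mu))$, $0<\mu<\infty$, has total curvature at most*
$$C\,n\sqrt{m(n-m)}\,\ln^2(2n\bar\chi\gamma).$$

**Theorem 4.2** *Let $A$ have rank $m$, $1\le m<n$, and let $(LD)$ have a solution with $s>0$. Let $b$ and $\delta b$ be arbitrary. On any open interval where the problem with right-hand side $b+\theta\,\delta b$ is feasible and has a constant optimal partition, the curve $\Gamma x^*(\theta)$ has total curvature at most*
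$$C\,n^2\ln^2(2n\bar\chi\gamma).$$

**Proof of both theorems.** In Case C choose $(x^0,s^0)$ from an optimal basis, so that $|\mathcal T|\le m(n-m)$. In Case R we have $|\mathcal T|\le n^2$.

In Case C, exchanging primal and dual interchanges $\alpha_k$ and $\beta_k$. It leaves $\bar\chi$, $\nu$ and $\Delta$ unchanged. So Lemmas 4.2 and 4.3 hold for $d=\dot s$ as well, and hence for $d=(\dot x,\dot s)$. Replacing $d$ by $\Gamma d$ costs at most a factor $\gamma$ in each estimate.

The set $\{\Delta>20L\}$ consists of at most $|\mathcal T|+1$ intervals. On each of them $\int\eta\,dt\le2K^{-10}$. By Lemmas 4.3 and 4.4, each contributes $O(1)$ to the total curvature.

The remaining times are covered by $J=O(|\mathcal T|L)$ intervals $[j,j+1]$ with integer $j$. Let $\n_j$ and $h_j$ be the largest values of $\nu$ and $h$ on such an interval. Lemma 3.2 gives
$$\sum_j\nu_j=O(n^2L).$$
Cut $[j,j+1]$ into $\lceil200h_j\rceil$ equal pieces, and apply Lemmas 4.1 and 4.2 at their midpoints with $H=100\bar\chi\gamma$. Each piece contributes $O(L)$, so the total is $O(L\sum_jh_j)$.

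In Case R, $\sum_jh_j=6\sum_j(\nu_j+1)=O(n^2L)$. In Case C, the Cauchy–Schwarz inequality gives
$$\sum_jh_j\le\sqrt{J\Big(J+\sum_j\nu_j\Big)}=O\big(n\sqrt{m(n-m)}\,L\big).$$
**Q.E.D.**

**Corollary 4.1** *Let $A$ be an integer matrix of rank $m$, $1\le m<n$, whose subdeterminants are at most $D$ in absolute value. For all real $b$ and $c$ satisfying the Slater condition, each of $x(\mu)$, $s(\mu)$ and $y(\mu)$ has total curvature $O(n^2\log^2(nD))$.*

**Proof.** Cramer's rule gives $\bar\chi\le nD$ and shows that $A$ has condition number at most $n^2D^2$. Since $\dot s=-A^T\dot y$, the curve $y(\mu)$ is congruent to $\Gamma s(\mu)$ for a matrix $\Gamma$ with the same condition number as $A$. **Q.E.D.**

## 5 Total curvature under perturbation: A totally unimodular example

The continuous Hirsch conjecture concerns the path $y(\mu)$ in a polytope $\{y:A^Ty\le c\}$. For totally unimodular $A$, Corollary 4.1 gives the bound $O(n^2\log^2n)$. We now show that the rim data alone can make the total curvature superlinear.

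The construction uses $k$ variables $f_r$ and $k$ variables $g_l$ that descend in interleaved staircases. Each $f_r$ passes each $g_l$ about $k$ times, and a variable bounded by both of them registers these passages.

**Theorem 5.1** *For every $k\ge8$ there is a full-dimensional polytope $\{y:A^Ty\le c\}$, given by $n=7k^2+4k$ inequalities with $A$ totally unimodular, and an objective for which the central path $y(\mu)$ has total curvature at least $k^2(k-2)/100$.*

**Proof.** *Construction.* Let $T$ be large, and put $\phi_i=T^{-i(k+1)}$ and $\psi_{li}=\phi_iT^{-l}$. The variables, which we call nodes, are $f_r,g_l,w_i,z_{ri},v_{rl}$, with all indices in $\{1,\dots,k\}$. With the convention $z_{r0}=w_0=0$, the constraints are
$$0\le v_{rl},\qquad v_{rl}\le f_r,\qquad v_{rl}\le g_l,\qquad 0\le z_{ri}\le1,\qquad0\le w_i\le1,$$
$$f_r\le z_{r,i-1}+\phi_i,\qquad g_l\le w_{i-1}+\psi_{li}\qquad(i=1,\dots,k+1).$$
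Call the $z_{ri}$ and $w_i$ *switches*, and order them as
$$z_{11},\dots,z_{k1},w_1,\ z_{12},\dots,z_{k2},w_2,\ \dots,\ w_k .$$
The $a$-th switch has cost $T^{-Ha}$, where $H=2(k+1)^2$. The other nodes have cost zero, and the total cost is minimized. The feasible set is a full-dimensional polytope, and the origin is optimal.

To define the coordinates $y$, list the nodes in the order $f,g,w,z,v$, with double indices in lexicographic order. Let $y_1$ be the first node, and let the other $y_a$ be the differences of consecutive nodes. Each constraint then bounds a sum of consecutive $y_a$. So $A$ is an interval matrix up to signs, and it is totally unimodular.

*Orders of magnitude.* Fix $r,i\le k$ and $1\le j\le k-1$. Let $\sigma=\phi_iT^{-j-1/2}$, and let $\mu$ be $\sigma$ times the cost of $z_{ri}$. We examine the central point as $T\to\infty$ with $k$ fixed.

The central point has cost at most $n\mu$. Conversely, a feasible point of cost at most $n\mu$ has slacks $\tilde s$ with $\sum_a\tilde s_a/s_a\le2n$. Hence each central slack has the order of its maximum over the feasible points at which every switch contributes at most $\mu$ to the cost. Writing $\asymp$ for equality of order, this gives:

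- Switches earlier than $z_{ri}$ are $O(T^{-H}\sigma)$, and $z_{ri}\asymp\sigma$.
- Later switches stay away from $0$ and $1$. Their costs divided by $\mu$ are at most $T^{-H}/\sigma=o(\sigma)$.
- $f:=f_r\asymp\sigma$, while $f_{r'}=o(\sigma)$ for $r'<r$ and $f_{r'}\asymp\phi_i$ for $r'>r$.
- $g_l\asymp\psi_{li}$. So $g_l/\sigma\to\infty$ for $l\le j$, and $g_l=o(\sigma)$ for $l>j$.

Furthermore, each $g_l$, and each $f_{r'}$ with $r'\ge r$, has exactly one upper constraint whose slack is of its own order. We call this its *main constraint*. Its other upper slacks are of larger order. The main constraint of $f_r$ involves $z_{ri}$. The other main constraints involve an earlier switch or the constant zero.

The centering equation of $v_{r'l}$ is
$$\frac1{v_{r'l}}=\frac1{f_{r'}-v_{r'l}}+\frac1{g_l-v_{r'l}} .$$
So $v_{r'l}\le\frac12\min\{f_{r'},g_l\}$, and $v_{rl}=f/2+o(\sigma)$ for $l\le j$. If a node with a main constraint has value $a$, its $k$ lower slacks therefore lie in $[a/2,a]$. Its own centering equation then shows that
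$$\text{its main slack is at most }(1+o(1))\,a/k. \tag{5.1}$$
In particular $z_{ri}\le(1+1/k+o(1))f$.

*Velocities.* Differentiate with respect to $\ln\mu$. Every slack satisfies $|\dot s_a|\le\sqrt n\,s_a$, so nodes of size $o(\sigma)$ have velocity $o(\sigma)$. The nonzero slacks at the origin are integer powers of $T$. By Lemma 3.1, every slack of order $\sigma$ therefore has $\dot s_a/s_a\to1$. Consequently
$$\dot f_r=f+o(\sigma),\qquad\dot z_{ri}=z_{ri}+o(\sigma),\qquad\dot v_{rl}=f/2+o(\sigma)\quad(l\le j). \tag{5.2}$$

Differentiating the centering equation of a node $a$ gives
$$\sum_e\frac{\dot a-\dot a_e}{s_e^2}=\frac{\operatorname{cost}(a)}\mu. \tag{5.3}$$
Here $e$ runs over the constraints containing $a$, and $a_e$ is the other node in $e$, or zero. For $i'>i$ the centering equation gives $z_{ri'}\to2/3$. Then (5.3) gives
$$\dot z_{ri'}=f/6+o(\sigma)\qquad(i'>i). \tag{5.4}$$

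Let $V$ be the largest absolute velocity of a node. We claim that every node not listed in (5.2) or (5.4) has absolute velocity at most $(4/k+o(1))V+o(\sigma)$.

Consider first $g_l$, or $f_{r'}$ with $r'>r$, and let $a$ be its value. By (5.3), its velocity is a weighted average of the velocities of its neighbors. By (5.1), the main constraint has weight at least $(k^2-o(1))/a^2$, and it leads to a velocity $o(\sigma)$. The other weights total at most $(4k+o(1))/a^2$. This proves the claim for these nodes.

Each remaining node either has size $o(\sigma)$, or has a velocity that is, up to $o(\sigma)$, an average of zero and velocities already bounded. This proves the claim. Since $k\ge8$, for large $T$ we get $V\le2f$, and the unlisted nodes have absolute velocity at most $9f/k$.

*Turning.* The nodes in (5.2) and (5.4) form at most four runs of consecutive nodes in our list. On each run the velocity is constant up to $o(\sigma)$ and is at most $2f$. They contribute at most $12f$ to $\|\dot y\|$. There are at most $3k^2$ other nodes, and they contribute at most $2\sqrt{3k^2}\cdot9f/k<32f$. Hence $\|\dot y\|\le44f$.

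The difference $v_{rj}-v_{r,j+1}$ is, up to sign, a coordinate of $y$. Its velocity is $f/2+o(\sigma)$. So this coordinate of the unit tangent is at least $1/88-o(1)$ in absolute value.

If $j\le k-2$, apply the same analysis with $j+1$ in place of $j$. There the two velocities cancel to leading order, while $\|\dot y\|$ is still of the order of $f_r$. So the same coordinate of the unit tangent is $o(1)$.

For large $T$ the tangent therefore turns by at least $1/100$ between these two values of $\mu$. The $k^2(k-2)$ choices of $(r,i,j)$ give nonoverlapping intervals of $\mu$. **Q.E.D.**

## 6 Concluding remarks

We have shown that, for a fixed matrix, rim data satisfying the Slater condition can bend the central path only by an amount polynomial in $n$ and $\log\bar\chi$. The same is true of the central optimal solution between two breakpoints, uniformly in the direction of change. Some dependence on the matrix is necessary for the central path, by [1].

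For polytopes with a totally unimodular matrix, the worst-case total curvature lies between $\Omega(n^{3/2})$ and $O(n^2\log^2n)$. We have not determined the exponent. The lower bound is proved for the path $y(\mu)$ of the inequality form only, and not for the standard-form path or the central optimal solution.
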